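# A short proof of the Razumikhin-type and small gain characterizations of exponential ISS for discrete time time-delay systems, with application to a biased min-consensus protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mo, Yu, Hou and Dasgupta characterized exponential input-to-state stability of discrete time systems with bounded delay in two ways: by a Razumikhin-type Lyapunov function, and by a small gain condition with linear gains. Both require linear comparison bounds, dynamics that grow at most linearly in the state, and a dissipation inequality along sufficiently long solution segments. This paper gives a short, self-contained proof of both characterizations. Sufficiency follows from comparing one exponentially weighted maximum per subsystem, with no rescaling of the subsystems and no iteration of the dissipation inequality in time. The same estimate shortens the stability proof for a biased min-consensus protocol with bounded delays, bounded asynchrony, positive bounded noisy edge weights and nonnegative initial estimates.

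## 1 Introduction

We give a simpler proof of the necessary and sufficient conditions for exponential input-to-state stability (expISS) in Theorems 2 and 4 of Mo et al. (2025). It also yields their sufficient conditions for input-to-state stability (ISS), Theorems 1 and 3. All references to that paper are to its arXiv version.

ISS asks that the effect of the initial state fade, leaving a residual controlled by the size of the input. Its discrete time Lyapunov theory goes back to Jiang & Wang (2001). Geiselhart & Wirth (2016) and Noroozi et al. (2018) obtained non-conservative small gain theorems by asking for a decrease only after several steps.

For systems with delay, the Razumikhin method compares a function of the current state with its recent maximum. Liu & Hill (2009) derived sufficient conditions of this type for ISS and expISS, and Gielen et al. (2012) treated interconnections. Gielen et al. (2013) showed that, without inputs, such conditions also become necessary when the comparison window may exceed the delay. Mo et al. (2025) established the corresponding results for expISS.

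Their sufficiency proof has three stages. First, a quoted theorem supplies scaling functions that make every gain a contraction. Second, the resulting scalar inequality is traced backwards in time, the steps are counted, and a geometric series is summed. Third, quoted growth estimates control the initial window. The first stage can be made explicit with the max-algebraic Kleene star (see Mironchenko et al. 2021), and the second can be replaced by a discrete Halanay inequality (see Liz et al. 2003). One must then still construct a scaling and run a separate induction in time. The trajectory-based argument of Tiwari et al. (2009), in continuous time, needs no scaling. However, it eliminates subsystems inductively, treats boundedness and convergence separately, and gives no rate.

Here the first two stages are replaced by one observation. Attach to each subsystem the exponentially weighted maximum of its past values. Each of these numbers is either already small enough, or is bounded by a gain times one of these numbers. The small gain condition prevents such comparisons from closing into a cycle, so they must end at a small number. This one step handles the network, the delay, the input and the decay rate. The third stage reduces to a one-line recursion, and no external stability result is used.

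The devices being combined are known. Exponential weighting is classical (Desoer & Vidyasagar 1975), and Nedić et al. (2017) use finite-horizon weighted maxima around a single cycle of gains. Following maximizing indices until a cycle appears is a standard way to use a cyclic small gain condition (see Dashkovskiy et al. 2007, Rüffer 2010), and Lemma 4.2 of Tiwari et al. (2009) is an unweighted relative of our Lemma 1. For necessity we keep the restarting argument of Gielen et al. (2013), Geiselhart & Wirth (2016) and Mo et al. (2025), applying it once for both characterizations.

Section 1.1 fixes the setting. Section 2 contains the complete proof. Section 3 treats the biased min-consensus protocol, and Section 4 concludes.

### 1.1 Notations and definitions

The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning, $\mathbb Z_+$ denotes the nonnegative integers, and all times are integers. A vector $\xi\in\mathbb R^n$ has blocks $\xi_i\in\mathbb R^{n_i}$, $i=1,\dots,\ell$, one for each subsystem. We fix a norm on each block and put $\|\xi\|=\max_i\|\xi_i\|$. This loses no generality: a change of norm only inserts constant factors, and linear comparison functions stay linear. We write $x_{[k_1,k_2]}$ for a segment of a sequence and $\|x_{[k_1,k_2]}\|=\max_{k_1\le t\le k_2}\|x(t)\|$.

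Consider
$$x(k+1)=G\big(x_{[k-\tau,k]},\,u(k-h)\big),\qquad k\in\mathbb Z_+, \tag{1}$$
with maximum state delay $\tau\in\mathbb Z_+$ and input delay $h\in\mathbb Z_+$. No continuity of $G$ is assumed. A *trajectory* is a solution with an arbitrary initial segment $x_{[-\tau,0]}$ and an arbitrary input with $\|u\|_\infty=\sup_{k\ge -h}\|u(k)\|<\infty$.

Any trajectory can be *restarted* at a time $t_0\ge0$: the shifted sequence $x(t_0+\cdot)$ is again a trajectory, and its input has no larger norm. The map $G$ may also depend on $k$, as it does when the delays vary. In that case trajectories may start at any time, which is relabelled $0$, and all bounds below are understood to be uniform in that time.

**Definition 1.** System (1) is *ISS* if there are $\beta\in\mathcal{KL}$ and $\lambda\in\mathcal K$ such that every trajectory obeys
$$\|x(k)\|\le\beta(\|x_{[-\tau,0]}\|,k)+\lambda(\|u\|_\infty),\qquad k\in\mathbb Z_+. \tag{2}$$
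It is *expISS* if one can take $\beta(r,k)=p\rho^kr$ with $p\ge1$ and $\rho\in[0,1)$.

**Definition 2.** The map $G$ is *globally $\mathcal K$-bounded* if there are $\omega_1,\omega_2\in\mathcal K$ such that, for all segments $\xi$ and input values $\mu$,
$$\|G(\xi,\mu)\|\le\omega_1(\|\xi\|)+\omega_2(\|\mu\|). \tag{3}$$

**Assumption 1.** There are functions $V_i:\mathbb R^{n_i}\to\mathbb R_+$, $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\lambda_u\in\mathcal K$, constants $\gamma_{ij}\ge0$, and an integer $M\ge\tau$ such that, for every $i$,
$$\alpha_1(\|\xi_i\|)\le V_i(\xi_i)\le\alpha_2(\|\xi_i\|),\qquad \xi_i\in\mathbb R^{n_i}, \tag{4}$$
and, along every trajectory and for all $k\ge M-\tau$,
$$V_i(x_i(k+1))\le\max_{\substack{1\le j\le \ell\\ k-M\le\theta\le k}}\gamma_{ij}V_j(x_j(\theta))+\lambda_u(\|u\|_\infty). \tag{5}$$

Letting $\alpha_1,\alpha_2,\lambda_u$ depend on $i$ adds nothing, since one may take minima and maxima over $i$.

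**Assumption 2.** For all $1\le r\le\ell$ and all distinct indices $i_1,\dots,i_r$,
$$\gamma_{i_1i_2}\gamma_{i_2i_3}\cdots\gamma_{i_ri_1}<1. \tag{6}$$

**Definition 3.** A function $V:\mathbb R^n\to\mathbb R_+$ is a (dissipative-form) *Razumikhin-type ISS Lyapunov function* if there are $\alpha_1,\alpha_2\in\mathcal K_\infty$, $\lambda_u\in\mathcal K$, $\kappa\in[0,1)$ and an integer $M\ge\tau$ such that
$$\alpha_1(\|\xi\|)\le V(\xi)\le\alpha_2(\|\xi\|),\qquad\xi\in\mathbb R^n, \tag{7}$$
and, along every trajectory and for all $k\ge M-\tau$,
$$V(x(k+1))\le\kappa\max_{k-M\le\theta\le k}V(x(\theta))+\lambda_u(\|u\|_\infty). \tag{8}$$

Thus Definition 3 is Assumptions 1 and 2 with the whole state regarded as a single subsystem.

**Remark 1.** Mo et al. (2025) write (5) and (8) for $k\ge0$, with a past $x_{[-M,0]}$ that itself solves (1) (their Definition 3). Moving the time origin by $M-\tau$ steps gives the form above. Requiring the inequalities for arbitrary pasts is a stronger hypothesis, so our sufficiency results cover it, but necessity would then fail. For example, $x(k+1)=x(k)-\frac12x(k-1)+u(k)$ is expISS, as its characteristic roots have modulus $1/\sqrt2$. Yet zero input, a zero past and $x(0)=1$ give $x(1)=1$, contradicting (8).

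**Remark 2.** Condition (6) is the usual cyclic small gain condition. In Mo et al. (2025) it is printed for all index sequences rather than for cycles, which is more restrictive. We prove sufficiency under (6), and necessity with every gain equal to $1/2$, so both readings are covered.

## 2 ISS Lyapunov function and small gain theorem

We first show that dissipation gives decay and that decay gives dissipation. The sufficient conditions and their converses then follow.

### 2.1 Dissipation and decay

Under Assumption 1 put $V(\xi)=\max_iV_i(\xi_i)$. By (4), this function satisfies (7).

**Lemma 1.** *Under Assumptions 1 and 2 there are $c\ge1$ and $\rho\in(0,1)$, depending only on the gains and on $M$, such that every trajectory obeys*
$$V(x(k))\le c\max\{\rho^ka,\ b\},\qquad k\in\mathbb Z_+, \tag{9}$$
*where $a=\max_{-\tau\le t\le M-\tau}V(x(t))$ and $b=\lambda_u(\|u\|_\infty)$.*

*Proof.* Since (6) consists of finitely many strict inequalities, we can choose $\rho\in(0,1)$ so that the numbers $g_{ij}=\rho^{-M-2}\gamma_{ij}$ still satisfy it. Fix $k$ and set
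$$W_i=\max_{-\tau\le t\le k}\rho^{k-t}V_i(x_i(t)),\qquad e=\max\Big\{\rho^{k-M}a,\ \frac b{1-\rho}\Big\}.$$

Suppose $W_i>e$. Terms with $t\le M-\tau$ are at most $\rho^{k-M}a$, so $W_i$ is attained at some $t>M-\tau$. By (5) there are $j$ and $\theta\in[t-M-1,t-1]$ with
$$W_i\le\gamma_{ij}\,\rho^{k-t}V_j(x_j(\theta))+b\le\gamma_{ij}\,\rho^{-M-1}W_j+(1-\rho)W_i .$$
Rearranging, we have shown that
$$W_i>e\quad\Longrightarrow\quad W_i\le g_{ij}W_j\ \text{ for some } j. \tag{10}$$

Start at any index and pass from $i$ to $j$ as in (10) for as long as the current value exceeds $e$. No index can recur. Otherwise, multiplying (10) around the first cycle would bound a positive number by itself times a factor less than one. So within $\ell-1$ steps we reach a value at most $e$. With $g=\max\{1,\max_{i,j}g_{ij}\}$, this gives
$$V_i(x_i(k))\le W_i\le g^{\ell-1}e\quad\text{for every } i.$$
Hence (9) holds with $c=g^{\ell-1}\max\{\rho^{-M},(1-\rho)^{-1}\}$. ∎

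The reverse passage is the restarting argument credited in Section 1.

**Lemma 2.** *Let $V:\mathbb R^n\to\mathbb R_+$ be any function. Suppose there are $c\ge1$, $\rho\in[0,1)$, $H\in\mathbb Z_+$ and $\lambda\in\mathcal K$ such that every trajectory obeys*
$$V(x(k))\le c\rho^k\max_{-\tau\le t\le H}V(x(t))+\lambda(\|u\|_\infty),\qquad k\in\mathbb Z_+. \tag{11}$$
*Then $V$ satisfies (8) with $\kappa=1/2$, $\lambda_u=\lambda$ and some $M'\ge\tau$ in place of $M$.*

*Proof.* Choose an integer $T>H$ with $c\rho^T\le1/2$, and let $M'=T+\tau-1$. Given $k\ge M'-\tau$, restart at $t_0=k+1-T\ge0$ and apply (11) after $T$ steps. The maximum then runs over $[t_0-\tau,t_0+H]\subseteq[k-M',k]$, which gives (8). ∎

### 2.2 Sufficient conditions

**Theorem 1.** *Let $G$ be globally $\mathcal K$-bounded and let Assumptions 1 and 2 hold. Then $V=\max_iV_i$ is a Razumikhin-type ISS Lyapunov function and (1) is ISS. If $\alpha_1,\alpha_2,\omega_1$ are linear, then (1) is expISS.*

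*Proof.* Estimate (9) implies (11) with $H=M-\tau$ and $\lambda=c\lambda_u$, so Lemma 2 gives the first claim.

For stability it remains to bound $a$ in (9). Write $r=\|x_{[-\tau,0]}\|$, $s=\|u\|_\infty$ and $m_k=\max\{\|x_{[-\tau,k]}\|,\omega_2(s)\}$. By (3),
$$m_{k+1}\le(\mathrm{id}+\omega_1)(m_k). \tag{12}$$
Hence $a\le\alpha_2(m_{M-\tau})\le\psi(\max\{r,\omega_2(s)\})$, where $\psi=\alpha_2\circ(\mathrm{id}+\omega_1)^{M-\tau}\in\mathcal K_\infty$ and the power denotes composition. Now (7) and (9) give
$$\alpha_1(\|x(k)\|)\le c\max\{\rho^k\psi(r),\ \psi(\omega_2(s)),\ \lambda_u(s)\}.$$
Thus (2) holds with
$$\beta(r,k)=\alpha_1^{-1}\big(c\rho^k\psi(r)\big),\qquad \lambda(s)=\alpha_1^{-1}\big(c\max\{\psi(\omega_2(s)),\lambda_u(s)\}\big). \tag{13}$$
If $\alpha_1,\alpha_2,\omega_1$ are linear, then so is $\psi$. In that case $\beta(r,k)=p\rho^kr$, with $p\ge1$ because $c\psi\ge\alpha_1$. ∎

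Regarding the whole state as one subsystem gives the Razumikhin theorem.

**Corollary 1.** *If $G$ is globally $\mathcal K$-bounded and (1) has a Razumikhin-type ISS Lyapunov function, then (1) is ISS. It is expISS if $\alpha_1,\alpha_2,\omega_1$ are linear.*

### 2.3 Necessary and sufficient conditions

The next statement combines Theorems 2 and 4 of Mo et al. (2025).

**Theorem 2.** *The following are equivalent.*

*a) System (1) is expISS.*

*b) $G$ is globally $\mathcal K$-bounded with linear $\omega_1$, and (1) has a Razumikhin-type ISS Lyapunov function with linear $\alpha_1,\alpha_2$.*

*c) $G$ is globally $\mathcal K$-bounded with linear $\omega_1$, and Assumptions 1 and 2 hold with linear $\alpha_1,\alpha_2$.*

*When these hold, one may take $V_i=\|\cdot\|$ and $\gamma_{ij}=1/2$ for all $i,j$ in c).*

*Proof.* Corollary 1 and Theorem 1 show that b) and c) each imply a).

Assume a). Taking $k=1$ and a constant input in (2) gives (3) with $\omega_1=p\,\mathrm{id}$ and $\omega_2=\lambda$. Moreover, (2) is (11) for $V=\|\cdot\|$ and $H=0$. By Lemma 2, the norm satisfies (8) with $\kappa=1/2$. This proves b), with $\alpha_1=\alpha_2=\mathrm{id}$. Since $\|\xi\|=\max_i\|\xi_i\|$, the same inequality is (5) with $V_i=\|\cdot\|$ and $\gamma_{ij}=1/2$. These gains satisfy (6), which proves c). ∎

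## 3 Applications

We now recover the expISS of the biased min-consensus protocol of Zhang & Li (2017), which is Theorem 5 of Mo et al. (2025). We use their separation of overestimates from underestimates. Choosing the gains edge by edge makes (6) immediate, so their composition of estimates along the effective diameter of the graph is not needed.

### 3.1 The protocol

Consider a finite connected undirected graph with edge weights $w_{ij}=w_{ji}>0$, neighbor sets $\mathcal N(i)$ and a nonempty source set $S$. The distance $d_i$ from node $i$ to $S$ obeys
$$d_i=0\quad(i\in S),\qquad d_i=\min_{j\in\mathcal N(i)}\{d_j+w_{ij}\}\quad(i\notin S). \tag{14}$$
Let $U(k)$ be the set of nodes that update at time $k$, $\tau_{ij}(k)$ the communication delays, and $w_{ij}(k)$ the noisy weights. The estimates evolve by
$$\hat d_i(k+1)=\begin{cases}0,& i\in S,\\ \min\limits_{j\in\mathcal N(i)}\big\{\hat d_j(k-\tau_{ij}(k))+w_{ij}(k-\tau_{ij}(k))\big\},& i\in U(k+1)\setminus S,\\ \hat d_i(k),&\text{otherwise.}\end{cases} \tag{15}$$

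**Assumption 3.** The delays lie in $[0,\tau]$. For some $\delta\in\mathbb Z_+$, every node updates at least once in any $\delta+1$ consecutive times. The weights $w_{ij}(k)$ are positive and bounded, and the initial estimates on $[-\tau,0]$ are nonnegative.

All estimates then stay nonnegative. The state and input are $x_i(k)=\hat d_i(k)-d_i$ and $u_{ij}(k)=w_{ij}(k)-w_{ij}$, for $k\ge-\tau$, both measured in the maximum norm.

### 3.2 Stability analysis

Put
$$\gamma_{ij}=\frac{d_i}{d_j+w_{ij}}\quad\text{for } j\in\mathcal N(i),\qquad \gamma_{ij}=0\quad\text{otherwise}. \tag{16}$$
The following lemma is proved in the Appendix.

**Lemma 3.** *The gains (16) satisfy Assumption 2. Under Assumption 3, every run of (15) obeys (5) for $k\ge\delta$, with $V_i=|\cdot|$, $\lambda_u=\mathrm{id}$ and $M=\tau+\delta$. It also obeys*
$$\|x(k+1)\|\le\|x_{[k-\tau,k]}\|+\|u\|_\infty,\qquad k\in\mathbb Z_+. \tag{17}$$

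**Theorem 3.** *Under Assumption 3 there are $p\ge1$, $q>0$ and $\rho\in(0,1)$, depending only on the weighted graph, $S$, $\tau$ and $\delta$, such that*
$$\|x(k)\|\le p\rho^k\|x_{[-\tau,0]}\|+q\|u\|_\infty,\qquad k\in\mathbb Z_+.$$

*Proof.* The derivation of (9) and (13) uses the dynamics only through (5) and (12), and only along the trajectory being estimated. Lemma 3 supplies both inequalities, with $\alpha_1=\alpha_2=\omega_1=\omega_2=\lambda_u=\mathrm{id}$, as well as (6). The functions in (13) are then linear in $r$ and $s$, respectively. ∎

## 4 Conclusion

Both characterizations of expISS follow from one comparison of weighted maxima and one restart. The sufficient conditions for ISS with nonlinear comparison bounds come from the same proof.

We have not optimized constants, and we do not reproduce the particular numerical error bound that Mo et al. (2025) give for the protocol. Their rescaled Lyapunov function keeps the window $M$ of the subsystems, whereas our unscaled $\max_iV_i$ may need a longer one. This does not affect the theorems, in which the window length is free. The proof uses the linearity of the gains to move the exponential weight through them, so nonlinear gains would need a further argument.

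## Appendix

**Proof of Lemma 3.** A cycle with nonzero gain product uses only edges of the graph. With $i_{r+1}=i_1$, shifting the numerators by one place gives
$$\prod_{\nu=1}^r\gamma_{i_\nu i_{\nu+1}}=\prod_{\nu=1}^r\frac{d_{i_{\nu+1}}}{d_{i_{\nu+1}}+w_{i_\nu i_{\nu+1}}}<1,$$
which is (6). By (14), all gains are at most $1$, and each $i\notin S$ has a neighbor $j$ with $\gamma_{ij}=1$.

Let $i\notin S$ update at time $t+1$. For $j\in\mathcal N(i)$ write $\theta_j=t-\tau_{ij}(t)$ and $y_j=\hat d_j(\theta_j)+w_{ij}(\theta_j)\ge0$. Then $\hat d_i(t+1)=\min_jy_j$ and
$$|y_j-d_j-w_{ij}|\le|x_j(\theta_j)|+\|u\|_\infty.$$
A neighbor $j$ with $\gamma_{ij}=1$ gives
$$x_i(t+1)\le y_j-d_j-w_{ij},$$
while a neighbor $j$ minimizing $y_j$ gives
$$-x_i(t+1)=d_i-y_j\le d_i-\gamma_{ij}y_j=\gamma_{ij}(d_j+w_{ij}-y_j).$$
Together these yield
$$|x_i(t+1)|\le\max_{j,\ t-\tau\le\theta\le t}\gamma_{ij}|x_j(\theta)|+\|u\|_\infty. \tag{18}$$

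Sources have zero error at all positive times, and the other nodes keep their error between updates. With (18) and $\gamma_{ij}\le1$, this proves (17).

Finally, let $k\ge\delta$. Inequality (5) is trivial for sources. For $i\notin S$, the last update up to time $k+1$ occurs at some time $t+1$ with $k-\delta\le t\le k$. Then $x_i(k+1)=x_i(t+1)$ and $[t-\tau,t]\subseteq[k-M,k]$, so (18) gives (5). ∎
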